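# List-Decoded Power Iteration for Round-Efficient Structured Matrix Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured matrix learning asks for a near-best approximation, from a given family $\mathcal F$, to a matrix that is accessible only through matrix-vector products. In the Frobenius norm, about $\sqrt{\log|\mathcal F|}$ adaptively chosen products are known to suffice. Products are far cheaper in batches, however, and the number of rounds of adaptivity behind this rate was left open. We determine the trade-off between rounds and queries for every Schatten norm. For every $p\in[1,\infty]$ and every fixed number of rounds $R$, approximation within a sufficiently large absolute constant factor in the Schatten-$p$ norm has worst-case query complexity
$$\Theta\big((\log|\mathcal F|)^{\max\{1/2,\;1-2R/p\}}\big),$$
with no dependence on the dimension. The square-root rate therefore takes exactly $\lceil p/4\rceil$ rounds. For every unitarily invariant norm, we determine the $R$-round complexity up to powers of $\log\log|\mathcal F|$. The upper bounds come from one algorithm, which stops power iteration long before convergence and decodes the result against a list of candidate subspaces.

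## 1 Introduction

Many matrices in machine learning can be applied to a vector but are too expensive to write down. Examples include Hessians of large models and solution operators of differential equations. A common remedy is to learn a structured surrogate from a few products $x\mapsto Ax$ and $x\mapsto A^\top x$. In the agnostic version of this problem, $A$ is arbitrary and the learner competes with the best member of a family $\mathcal F$.

Amsel et al. (2025) began the study of this problem for arbitrary finite families. Write $L=\log|\mathcal F|$. They showed that $\tilde O(\sqrt L)$ products give a constant-factor approximation in the Frobenius norm, whereas standard sketching uses $O(L)$. Their algorithm is adaptive. They asked whether the same rate is possible with no adaptivity or with a few rounds of it, and whether a lower bound can be proved otherwise. The question applies equally to other norms, whose study Musco and Ramesh (2026) also suggest. The Schatten norms are the natural scale, running from the nuclear norm through the Frobenius norm to worst-case error over inputs.

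**Challenges in Learning with Few Rounds.** Three obstacles arise. First, a sketch with $\sqrt L$ columns cannot estimate the errors of $e^L$ candidates, because some low-rank errors are almost invisible to it. Second, power iteration converges at a dimension-dependent rate, so after $R$ steps its range may consist almost entirely of noise. Third, a learner with exactly $R$ rounds has no spare round in which to check or refine its answer.

### Contributions

We study three questions.

- **(Q1)** How many rounds does the $\sqrt L$ rate require?
- **(Q2)** How many queries are needed when fewer rounds are available?
- **(Q3)** Which property of the norm governs this trade-off?

We introduce List-Decoded Power Iteration (LDPI) and prove a matching lower bound. For a unitarily invariant norm $N$, let $\phi(j)$ be the norm of a rank-$j$ orthogonal projector. The $R$-round complexity is governed by
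$$\Gamma_R(L)=\max\Big\{m\Big(\frac{\phi(j)}{\phi(m)}\Big)^{2R}:\ j,m\in\mathbb N,\ 1\le j\le m,\ jm\le L\Big\}.\tag{1}$$
For fixed $R$ and a sufficiently large constant approximation factor, the complexity equals $\Gamma_R(L)$ up to powers of $\log L$. For Schatten norms, it equals $\Gamma_R(L)\asymp L^{\max\{1/2,\,1-2R/p\}}$ up to constants.

Adaptivity is thus unnecessary for $1\le p\le4$. For $p>4$, every additional round gives a polynomial saving until round $\lceil p/4\rceil$, after which the exponent no longer improves.

## 2 Related Work

**General Matrix Families.** Amsel et al. (2025) obtain a $(3+\epsilon)$-approximation in the Frobenius norm with $\tilde O(\sqrt L/\epsilon^2)$ adaptive queries. An update to their paper reports an improvement of the factor to $1+\epsilon$. They also prove an $\Omega(\sqrt{L/\log\gamma})$ lower bound for approximation factor $\gamma$. Their non-adaptive bound is linear in $L$.

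**Low-Rank Approximation.** The randomized power scheme is analyzed by Halko et al. (2011). The query complexity of low-rank approximation in Schatten norms is studied by Bakshi et al. (2022), Bakshi and Narayanan (2023), and Zhang et al. (2026). These results concern one particular family. Our final reconstruction from a range, a co-range and an independent core sketch follows Boutsidis et al. (2016) and Tropp et al. (2019).

**Adaptivity.** Non-adaptive queries are optimal for approximation with a fixed sparsity pattern whose rows and columns have comparable sizes (Amsel et al., 2024), and for Frobenius norm estimation (Chen et al., 2026). In the other direction, Simchowitz et al. (2018) and Kacham and Woodruff (2023) use planted low-rank Gaussian models to prove round lower bounds for eigenvector computation and matrix recovery. Our lower bound uses such a model together with the mutual-information recursion of Price and Woodruff (2013). We give the full argument because our exponent depends on the exact growth per round.

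**Positioning LDPI.** Both selection steps in LDPI follow the minimum-distance principle of Yatracos (1985). The new ingredients are the two statistics being minimized. The first is a trimmed nuclear norm that tests $e^{\Omega(k^2)}$ candidates with $k$ queries in any unitarily invariant norm. The second is a matrix root of a compressed power sketch. Its analysis rests on a reverse Jensen-type inequality for compressions, Lemma A.4(d).

## 3 Preliminaries

**Notation and Conventions.** Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and set
$$\|X\|_{(j)}=\sum_{a\le j}\sigma_a(X),\qquad \tau_r(X)=\sum_{a>r}\sigma_a(X).$$
The rank-$k$ truncated SVD is $[X]_k$, and the pseudoinverse is $X^+$. All projectors are orthogonal. We write $P\le J$ for inclusion of ranges and $P\vee P'$ for the projector onto the sum of two ranges. The product $M^{[R]}=MM^\top M\cdots$ has $R$ alternating factors. The symbols $C$, $c$ and $\lesssim$ involve absolute constants only.

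### Unitarily Invariant Norms

Let $N$ be a norm on finitely supported sequences that is invariant under permutations and sign changes. For a matrix $X$, put $N(X)=N(\sigma(X))$. The Schatten-$p$ norm is the case $N=\ell_p$, where $\phi(j)=j^{1/p}$.

The norm $N(X)$ is monotone in each singular value, and $N(XYZ)\le\|X\|N(Y)\|Z\|$. The function $\phi$ is nondecreasing and subadditive. Averaging over permutations of the first $j$ coordinates gives
$$N(X)\ \ge\ \phi(j)\,\|X\|_{(j)}/j\ \ge\ \phi(j)\,\sigma_j(X).\tag{2}$$

### Query Model

The learner knows $N$ and a family $\mathcal F\subset\mathbb R^{n\times n}$ with $|\mathcal F|\le e^L$, where $L\ge1$. In each round it submits a batch of vectors, chosen using the answers from earlier rounds. For each vector $x$ it requests either $Ax$ or $A^\top x$, at the cost of one query.

Let $\mathrm{OPT}=\min_{B\in\mathcal F}N(A-B)$, attained at $B^*$. A *$\gamma$-approximation algorithm* returns, for every $A$, a matrix $\hat B\in\mathcal F$ such that $N(A-\hat B)\le\gamma\,\mathrm{OPT}$ with probability at least $2/3$. We write $\mathsf Q_N(L,R,\gamma)$ for the least query budget that permits this in $R$ rounds, for every $n$ and every such family.

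## 4 List-Decoded Power Iteration

Section 4.1 describes the algorithm, and Section 4.2 states the guarantees. All proofs are in Appendix A.

### 4.1 The LDPI Algorithm

Let $k$ be the least power of two with $k\ge64\sqrt L$, and let $r=k/64$. We assume $n\ge2k$, since otherwise $A$ can be read in one round with fewer than $2k$ queries. The set of witnesses $\mathcal Z$ is defined below.

> **Algorithm 1: LDPI**
>
> **Require:** family $\mathcal F$, norm $N$, rounds $R$, width $s\ge32k$.
>
> 1. Draw $G\in\mathbb R^{n\times k}$ with $\mathcal N(0,1)$ entries and $\Omega_1,\Omega_2,\Omega_3\in\mathbb R^{n\times s}$ with $\mathcal N(0,1/s)$ entries, all independently.
> 2. Choose $B_0\in\mathcal F$ minimizing $\max_{Z\in\mathcal Z}\tau_r\big(G^\top Z(A-B_0)G\big)$. Let $M=A-B_0$.
> 3. Obtain $X_1=M^{[R]}\Omega_1$, $X_2=(M^\top)^{[R]}\Omega_2$ and $X_3=M\Omega_3$.
> 4. Let $\mathcal P_1$ list the projectors onto the top $k$ left singular vectors of $B-B_0$, for $B\in\mathcal F$. Define $\mathcal P_2$ in the same way with right singular vectors.
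> 5. Set $\hat P_i=\mathrm{Decode}(X_i,\mathcal P_i)$ for $i=1,2$. Write $\hat P_2=\hat V\hat V^\top$, where $\hat V$ has $k$ orthonormal columns.
> 6. Set $\hat A=B_0+\hat P_1X_3(\hat V^\top\Omega_3)^+\hat V^\top$.
> 7. **Return** $\hat B\in\mathcal F$ minimizing $N(\hat A-\hat B)$.
>
> **function** $\mathrm{Decode}(X,\mathcal P)$: return a projector $P\in\mathcal P$ minimizing
> $$\mathrm{score}(P)=\max_{J=P\vee P',\ P'\in\mathcal P}\ N\Big((J-P)\,(JXX^\top J)^{1/(2R)}\Big).$$

Round 1 obtains $AG$ and $A\Omega_3$. It also applies $A$ or $A^\top$, according to the parity of $R$, to $\Omega_1$ and $\Omega_2$. Once $B_0$ is known, subtraction converts these answers into products with $M$ or $M^\top$. Each later round applies one more factor. The algorithm therefore uses $R$ rounds and $k+(2R+1)s$ queries.

#### Motivation: Where the Exponent Comes From

A family of size $e^L$ can contain a rich set of rank-$j$ signals in dimension $m$ whenever $jm\lesssim L$. Full-rank noise of comparable $N$-norm has spectral norm smaller by a factor $\phi(j)/\phi(m)$. A random block of $s$ queries has squared overlap $s/m$ with the signal, and each power step multiplies this overlap by $(\phi(m)/\phi(j))^2$. Reaching constant overlap in $R$ steps then suggests the width (1). The theorems show that no family is substantially harder, however large its ambient dimension.

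#### Reducing a Family to a List of Subspaces

For each ordered pair $B,B'\in\mathcal F$, take an SVD $\Delta=B'-B=U\operatorname{diag}(\sigma)V^\top$ and put $\bar\sigma_a=\min\{\sigma_a,\sigma_k\}$. Choose $z\in\mathbb R^n$ of dual norm at most one with $\langle z,\bar\sigma\rangle=N(\bar\sigma)$. After sorting $|z|$ and averaging its first $k$ entries, we may assume $z_1=\dots=z_k\ge z_{k+1}\ge\dots\ge0$. The *witness* of the pair is $Z=V\operatorname{diag}(z)U^\top$, and $\mathcal Z$ is the set of all witnesses.

Step 2 uses these witnesses to find a center $B_0$ for which $B^*-B_0$ is close to rank $k$. It then remains to find good left and right subspaces in lists of length at most $e^L$.

#### From Power Sketches to Subspaces

Decode never uses the range of $X$ itself. It looks at $X$ only through projectors $J$ of rank at most $2k$. Since there are at most $e^{2L}$ of them, the relevant noise level depends on $L$ and not on $n$. The $2R$-th root returns the sketch to the scale of $M$, so that one score handles singular values of all magnitudes.

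### 4.2 Query Complexity and Theoretical Analysis

#### Definitions

The required width is determined by an inequality for sequences.

**Definition 4.1.** For a nonincreasing, nonnegative, finitely supported sequence $t$, let
$$b_j(t)=\Big(\frac1s\sum_{a\le k^2/j}t_a^{2R}\Big)^{1/(2R)},\qquad 1\le j\le k.$$
An integer $s\ge32k$ is a *sufficient width* if $N(b(t))\le5$ whenever $N(t)\le1$ and $t_1\le1/\phi(k)$.

#### Proof Outline

The upper bound has three steps. We first show that each list contains a subspace with residual $O(\mathrm{OPT})$. We then show that Decode finds a comparably good subspace, up to a noise term controlled by $b(t)$. Finally, the independent sketch $X_3$ recovers the action of $M$ between the two subspaces. For the lower bound, we plant a signal of strength $\theta$ and show that each round multiplies the available information by at most $O(\theta^2)$.

#### Results

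**Theorem 4.2 (Upper bound).** There is an absolute constant $\gamma_0$ such that, for every $N$, $R$ and sufficient width $s$, Algorithm 1 satisfies $N(A-\hat B)\le\gamma_0\,\mathrm{OPT}$ with probability at least $0.9$. An integer $s\ge32k$ is sufficient in each of the following cases:

1. $N$ is the Schatten-$p$ norm and $s\ge k^{2-4R/p}$.
2. $N$ is arbitrary and $s\ge(1+\log_2k)^{2R+1}\,\Gamma_R(k^2)$.
3. $N$ is arbitrary and $s\ge k^2/4^R$.

**Theorem 4.3 (Lower bound).** There is an absolute constant $L_0$ such that, for all $N$, $R\ge1$, $\gamma\ge1$ and $L\ge L_0$,
$$\mathsf Q_N(L,R,\gamma)\ \ge\ \max\Big\{\frac{\Gamma_R(L)}{(C\gamma)^{2R}},\ \frac{c\sqrt L}{\gamma^2}\Big\}.$$
The bound holds even if the output may lie outside $\mathcal F$.

Together these give our main result.

**Theorem 4.4 (Rounds versus queries).** Let $\gamma\ge\gamma_0$, $L\ge L_0$ and $R\ge1$. If $N$ is the Schatten-$p$ norm with $1\le p\le\infty$, then
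$$(C\gamma)^{-2R}\,L^{\max\{\frac12,\,1-\frac{2R}p\}}\ \le\ \mathsf Q_N(L,R,\gamma)\ \le\ CR\,L^{\max\{\frac12,\,1-\frac{2R}p\}}.$$
For every unitarily invariant norm,
$$(C\gamma)^{-2R}\,\Gamma_R(L)\ \le\ \mathsf Q_N(L,R,\gamma)\ \le\ \min\Big\{(C\log L)^{2R+1}\,\Gamma_R(L),\ \ CR\big(\sqrt L+4^{-R}L\big)\Big\}.$$

*Remark 4.5.* For fixed $p<\infty$ and fixed $\gamma\ge\gamma_0$, the unrestricted complexity is $\Theta(\sqrt L)$. It is attained in $R$ rounds if and only if $R\ge p/4$. For example, at $p=12$ the complexities with one, two and three rounds are $\Theta(L^{5/6})$, $\Theta(L^{2/3})$ and $\Theta(L^{1/2})$.

*Remark 4.6.* With $R=\lceil\frac14\log_2L\rceil$, every unitarily invariant norm admits $O(\sqrt L\log L)$ queries. This number of rounds cannot be improved in order. In the spectral norm, for fixed $\gamma$, even $O(L^{0.99})$ queries require $\Omega(\log L)$ rounds.

## 5 Conclusion

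The value of adaptivity in structured matrix learning is determined, up to logarithmic factors, by how the error norm grows on projectors. For Schatten norms this gives a sharp hierarchy, with a new round required each time $p$ passes a multiple of four. One algorithm attains every level of the hierarchy, with query bounds independent of the dimension.

**Limitations and Future Directions.** The constant $\gamma_0$ is large and has not been optimized. In the Frobenius norm it is worse than the factors achieved adaptively by Amsel et al. (2025), and we do not determine the trade-off for factors close to one. The upper and lower bounds have different dependence on $R$ in their constants, and logarithmic gaps remain for general norms. Like the earlier algorithms for arbitrary families, LDPI enumerates $\mathcal F$, so its guarantee concerns queries and not running time.

## A Proofs and Technical Details

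### A.1 Mathematical Tools

We use three standard matrix inequalities (Bhatia, 1997):

- Weyl's inequality $\sigma_{a+b-1}(X+Y)\le\sigma_a(X)+\sigma_b(Y)$.
- The product bound $\|XY\|_*\le\sum_a\sigma_a(X)\sigma_a(Y)$.
- The Löwner–Heinz inequality: $0\preceq Y\preceq Y'$ implies $Y^\alpha\preceq Y'^\alpha$ for $0<\alpha\le1$.

The quantity $\tau_r(X)$ is the nuclear distance from $X$ to the matrices of rank at most $r$. Hence $\tau_{2r}(X-Y)\le\tau_r(X)+\tau_r(Y)$.

On positive semidefinite matrices, $Y\mapsto N(Y^{1/2})$ is monotone. It also satisfies
$$N\big((Y_1+Y_2)^{1/2}\big)\le N(Y_1^{1/2})+N(Y_2^{1/2}),\tag{3}$$
because the left side is the norm of the block matrix $[\,Y_1^{1/2}\ \ Y_2^{1/2}\,]$.

The following probabilistic facts are also standard (Halko et al., 2011; Vershynin, 2018).

**Lemma A.1.** Let $G$ be a standard Gaussian matrix with $s$ columns.

1. If $f$ is $\kappa$-Lipschitz in the Frobenius norm, then $\operatorname{Var}f(G)\le\kappa^2$. Each of the events $\pm(f(G)-\mathbb Ef(G))>u$ has probability at most $e^{-u^2/(2\kappa^2)}$.
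2. For fixed $T$, $\mathbb E\|TG\|\le\|T\|_F+\sqrt s\,\|T\|$.
3. If $O$ has $h\le s/16$ orthonormal columns, the $h$ singular values of $O^\top G/\sqrt s$ lie in $[1/2,2]$, except with probability $2e^{-s/32}$.
4. There is an absolute integer $D$ such that, whenever $m\ge Dj$, a uniform matrix in $\{\pm m^{-1/2}\}^{m\times j}$ has all $j$ singular values in $[1/2,2]$ with probability at least $1/2$.

### A.2 Finding the Center

**Lemma A.2.** With probability at least $0.99$, the matrix $\Delta=B^*-B_0$ satisfies $N(\Delta-[\Delta]_k)\le128\,\mathrm{OPT}$.

*Proof.* We first prove two tail bounds.

*Upper tail.* For a fixed square matrix $Y$, except with probability $2e^{-k^2/128}$,
$$\tau_r(G^\top YG)\le4k\|Y\|_*.\tag{4}$$
Normalize $\|Y\|_*=1$. The SVD gives $Y-[Y]_r=Y_1^\top Y_2$ with $\|Y_i\|_F\le1$ and $\|Y_i\|^2\le1/r$. We have $\mathbb E\|Y_iG\|_F\le\sqrt k$. By Lemma A.1(1), $\|Y_iG\|_F\le2\sqrt k$ except with probability $e^{-kr/2}$. Now use $\tau_r(G^\top YG)\le\|Y_1G\|_F\|Y_2G\|_F$.

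*Lower tail.* For fixed $W\succeq0$ with $\|W\|\le\operatorname{tr}(W)/k$, except with probability $e^{-k^2/32}$,
$$\tau_{2r}(G^\top WG)\ge\tfrac k{16}\operatorname{tr}W.\tag{5}$$
Normalize $\operatorname{tr}W=1$. The function $f(G)=\tau_{2r}(G^\top WG)^{1/2}$ is the Frobenius distance from $W^{1/2}G$ to the matrices of rank at most $2r$. It is $k^{-1/2}$-Lipschitz and is at least $\|W^{1/2}G\|_F-\sqrt{2r}\,\|W^{1/2}G\|$. Parts 1 and 2 of Lemma A.1 give
$$\mathbb Ef\ge\sqrt{k-1/k}-2\sqrt{k/32}\ge\sqrt k/2.$$
Concentration with $u=\sqrt k/4$ proves (5).

*Selection.* For a pair with difference $\Delta$ and witness $Z$, put $W=V\operatorname{diag}(z_a\bar\sigma_a)V^\top$. Its $k$ largest eigenvalues are equal, so $\|W\|\le\operatorname{tr}(W)/k$. Moreover,
$$Z\Delta\succeq W,\qquad \operatorname{tr}W=N(\bar\sigma)\ge N(\Delta-[\Delta]_k),\qquad \|Z(A-B^*)\|_*\le\mathrm{OPT}.$$
Apply (4) to every $Z(A-B^*)$ and (5) to every $W$. The total failure probability is at most $3e^{2L-k^2/128}<0.01$.

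On the remaining event, the objective in Step 2 is at most $4k\,\mathrm{OPT}$ at $B^*$, and hence also at $B_0$. For the pair $(B_0,B^*)$ we have $\Delta=(A-B_0)-(A-B^*)$. Therefore
$$\tfrac k{16}N(\Delta-[\Delta]_k)\le\tau_{2r}(G^\top Z\Delta G)\le8k\,\mathrm{OPT}.\qquad\square$$

### A.3 Roots of Compressed Powers

In this subsection, $\lambda$ ranges over $\{2^i:i\in\mathbb Z\}$.

**Lemma A.3.** Let $\nu_1\ge\dots\ge\nu_n\ge0$. Suppose that the matrices $T_\lambda\succeq0$ satisfy $\sigma_a(T_\lambda)\le\min\{1,(\nu_a/\lambda)^4\}$ for all $a$ and $\lambda$. Then
$$N\Big(\big(\textstyle\sum_\lambda\lambda^2T_\lambda\big)^{1/2}\Big)\lesssim N(\nu).$$

*Proof.* Round every nonzero $\nu_a$ up to a power of two, which at most doubles $N(\nu)$. Let $(v_{a,\lambda})_a$ be orthonormal eigenvectors of $T_\lambda$, in order of decreasing eigenvalue. For $i\in\mathbb Z$, let $F_i$ have columns $\nu_av_{a,2^i\nu_a}$, over the indices with $\nu_a>0$.

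When $\lambda=2^i\nu_a$, the hypothesis gives $\lambda^2\sigma_a(T_\lambda)\le4^{-|i|}\nu_a^2$. Thus
$$\sum_\lambda\lambda^2T_\lambda\preceq\sum_i4^{-|i|}F_iF_i^\top.$$
Columns of $F_i$ with equal length are orthogonal, since they are eigenvectors of the same $T_\lambda$. Delete the first $a-1$ columns and group the rest by length. The squared spectral norm of what remains is at most $\nu_a^2(1+\frac14+\frac1{16}+\cdots)$. Hence $\sigma_a(F_i)\le2\nu_a$. By (3), the required norm is at most $\sum_i2^{-|i|}N(F_i)\le6N(\nu)$. $\square$

For a projector $Q$ and $Y\succeq0$, define
$$\rho_Q(Y)=N\big(QY^{1/(2R)}\big)=N\big((QY^{1/R}Q)^{1/2}\big).$$
In the next lemma, part (b) is related to Ando's inequality (1988), and part (c) is a weak form of Hansen's inequality (1980). Part (d) is the reverse estimate that we need. The proof uses the quadratic $K$-functional of real interpolation (Bergh and Löfström, 1976).

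**Lemma A.4.** Let $Y,Y',H\succeq0$, let $P\le J$ be projectors, and let $Q=J-P$. The following hold with constants independent of $N$, $R$ and $n$.

- **(a)** If $Y\preceq8Y'$, then $\rho_Q(Y)\lesssim\rho_Q(Y')$.
- **(b)** $\rho_Q(Y+Y')\lesssim\rho_Q(Y)+N(Y'^{1/(2R)})$.
- **(c)** $N(QH)\lesssim\rho_Q(JH^{2R}J)$.
- **(d)** $\rho_Q(JH^{2R}J)\lesssim N((I-P)H)$.

*Proof.* Part (a) follows from Löwner–Heinz. If $R=1$, part (b) follows from (3), and $\rho_Q(JH^2J)=N(QH)$ gives (c) and (d). Assume from now on that $R\ge2$.

Let $g_\lambda(y)=y/(y+\lambda^{2R})$. For $y\ge0$,
$$\tfrac18\,y^{1/R}\le\sum_\lambda\lambda^2g_\lambda(y)\le3\,y^{1/R}.\tag{6}$$
To see this, write $y=\mu^{2R}$ with $\mu>0$. The term with $\mu/2<\lambda\le\mu$ is at least $\mu^2/8$. The whole sum is at most $\sum_{\lambda\le\mu}\lambda^2+\sum_{\lambda>\mu}\mu^4/\lambda^2\le\frac83\mu^2$. By diagonalization, (6) also holds in the semidefinite order for matrix arguments.

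*(b)* Put $K=(I+\lambda^{-2R}Y)^{-1/2}$, which is a contraction. Then
$$T_\lambda:=g_\lambda(Y+Y')-g_\lambda(Y)=K\,g_\lambda(KY'K)\,K\succeq0.$$
Hence $\sigma_a(T_\lambda)\le g_\lambda(\sigma_a(Y'))\le\min\{1,(\nu_a/\lambda)^4\}$, where $\nu_a=\sigma_a(Y')^{1/(2R)}$. By (6),
$$(Y+Y')^{1/R}\preceq24\,Y^{1/R}+8\sum_\lambda\lambda^2T_\lambda.$$
Compress by $Q$, and apply (3) and Lemma A.3.

*(c)* Minimizing a quadratic shows that, for $v\in\operatorname{range}J$,
$$v^\top g_\lambda(JH^{2R}J)v=\min_{x\in\operatorname{range}J}\big\{\lambda^{-2R}\|H^Rx\|^2+\|v-x\|^2\big\}.\tag{7}$$
The unrestricted minimum is $v^\top g_\lambda(H^{2R})v$. Thus $Qg_\lambda(H^{2R})Q\preceq Qg_\lambda(JH^{2R}J)Q$. Multiply by $\lambda^2$, sum, and use (6).

*(d)* Write $e_a=\sigma_a((I-P)H)$ and fix $\lambda$. Let $\Pi$ project onto the eigenvectors of $H$ with eigenvalue greater than $\lambda$. Since $(I-P)\Pi=(I-P)H\cdot H^+\Pi$, we have $\sigma_a((I-P)\Pi)\le e_a/\lambda$.

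Split $\Pi=\Pi_1+\Pi_2$, where $\Pi_2$ projects onto the eigenvectors of $\Pi(I-P)\Pi$ with eigenvalue greater than $1/4$. Then
$$\operatorname{rank}\Pi_2\le n_\lambda:=\#\{a:e_a>\lambda/2\}.$$
The range of $\Pi_1$ is invariant under $\Pi P\Pi$, whose eigenvalues there are at least $3/4$.

Take $v\in\operatorname{range}Q$ with $\Pi_2v=0$. There is $w\in\operatorname{range}\Pi_1$ with $\Pi Pw=\Pi v$. The vector $y=Pw$ satisfies
$$\|y\|^2=\langle w,\Pi v\rangle\le\tfrac43\|\Pi v\|^2.$$
Now $x=v-y$ lies in the range of $J$, and $\Pi x=0$. Substituting this $x$ in (7) gives
$$v^\top g_\lambda(JH^{2R}J)v\le2\lambda^{-2R}\|H^R(I-\Pi)v\|^2+3\|y\|^2\le8\,v^\top g_\lambda(H^{2R})v.$$
The last step uses $\min\{1,u\}\le2u/(1+u)$.

It follows that
$$Qg_\lambda(JH^{2R}J)Q-8\,Qg_\lambda(H^{2R})Q$$
has at most $n_\lambda$ positive eigenvalues, each at most one. Its positive part $T_\lambda$ therefore satisfies the hypothesis of Lemma A.3 with $\nu=2e$. By (6),
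$$Q(JH^{2R}J)^{1/R}Q\preceq192\,QH^2Q+8\sum_\lambda\lambda^2T_\lambda.$$
Apply (3), Lemma A.3 and $N(QH)\le N((I-P)H)$. $\square$

### A.4 Upper Bound Proofs

**Lemma A.5 (Decoding).** Fix $M$ and a list $\mathcal P$ of at most $e^L$ projectors of rank $k$. Let $s$ be sufficient, and let $X=M^{[R]}\Omega$, where $\Omega\in\mathbb R^{n\times s}$ has independent $\mathcal N(0,1/s)$ entries. With probability at least $0.99$, the projector $\hat P=\mathrm{Decode}(X,\mathcal P)$ satisfies
$$N((I-\hat P)M)\lesssim\varepsilon:=\min_{P\in\mathcal P}N((I-P)M).$$

*Proof.* Let $P^*$ attain the minimum and put $E=(I-P^*)M$. Split $M=M_H+M_T$ with $M_H=[M]_{2k}$, and write $t_a=\sigma_a(M_T)$. Weyl's inequality gives $t_a\le\sigma_{k+a}(E)$. Together with (2), this yields
$$N(t)\le\varepsilon,\qquad t_1\le\varepsilon/\phi(k).\tag{8}$$
The matrix $H=(M_HM_H^\top)^{1/2}$ satisfies $N((I-P^*)H)=N((I-P^*)M_H)\le\varepsilon$. Also, $X=X_H+X_T$, where $X_H=M_H^{[R]}\Omega$ and $X_T=M_T^{[R]}\Omega$.

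*Step 1: the head is preserved.* We can write $M_H^{[R]}=U\Sigma^RO^\top$, where $H=U\Sigma U^\top$ and $O$ has $2k$ orthonormal columns. By Lemma A.1(3), except with probability $2e^{-k}$,
$$\tfrac14H^{2R}\preceq X_HX_H^\top\preceq4H^{2R}.$$
On this event,
$$XX^\top\preceq8(H^{2R}+X_TX_T^\top),\qquad H^{2R}\preceq8(XX^\top+X_TX_T^\top).\tag{9}$$

*Step 2: the tail is small on every pair of listed subspaces.* Fix $j\le k$, and put $m=\lfloor k^2/j\rfloor$ and $b_j=b_j(t)$. Split $M_T^{[R]}=T_1+T_2$, where $T_1$ is its rank-$m$ truncation. Then
$$\|T_1\|_F=\sqrt s\,b_j^R,\qquad \|T_1\|,\|T_2\|\le t_1^R,\qquad \|T_2\|\le\sqrt{s/m}\;b_j^R.$$
By parts 1 and 2 of Lemma A.1, $\|T_1\Omega\|\le b_j^R+2t_1^R$ except with probability $e^{-s/2}$. This event does not involve the list.

Next fix $J=P\vee P'$ with $P,P'\in\mathcal P$, and consider $f=\|JT_2\Omega\|_{(j)}/j$. Since $J$ has rank at most $2k\le s$, Lemma A.1(2) gives $\mathbb Ef\le2t_1^R$. As a function of the standard Gaussian matrix $\sqrt s\,\Omega$, $f$ has Lipschitz constant at most
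$$\frac{\|T_2\|}{\sqrt{sj}}\le\frac{b_j^R}{\sqrt{mj}}\le\frac{\sqrt2\,b_j^R}{k}.$$
Therefore $\sigma_j(JT_2\Omega)\le f\le2t_1^R+b_j^R$, except with probability $e^{-k^2/4}$.

Take a union bound over $j$ and $J$. Including Step 1, the failure probability is at most
$$2e^{-k}+ke^{-s/2}+ke^{2L-k^2/4}<0.01.$$
On the remaining event, $\sigma_j(JX_T)\le2b_j^R+4t_1^R$ for all $j\le k$ and all $J$. In particular, $\sigma_j(JX_T)^{1/R}\le4(b_j+t_1)$.

The matrix $JX_T$ has rank at most $2k$, and its second group of $k$ singular values is dominated by the first. By (8), Definition 4.1 and homogeneity,
$$N\big((JX_TX_T^\top J)^{1/(2R)}\big)\le8\big(N(b)+t_1\phi(k)\big)\le48\,\varepsilon.\tag{10}$$

*Step 3: the best subspace has a small score.* Let $J=P^*\vee P'$ and $Q=J-P^*$. Combine (9) and (10) with parts (a), (b) and (d) of Lemma A.4:
$$\rho_Q(JXX^\top J)\lesssim\rho_Q(JH^{2R}J)+\varepsilon\lesssim\varepsilon.$$
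Hence $\mathrm{score}(\hat P)\le\mathrm{score}(P^*)\lesssim\varepsilon$.

*Step 4: a small score implies a small residual.* Now let $J=\hat P\vee P^*$ and $Q=J-\hat P$. Combine (9) and (10) with parts (c), (a) and (b) of Lemma A.4:
$$N(QM_H)=N(QH)\lesssim\rho_Q(JH^{2R}J)\lesssim\rho_Q(JXX^\top J)+\varepsilon\le\mathrm{score}(\hat P)+\varepsilon.$$
Finally,
$$(I-\hat P)M=QM_H+QM_T+(I-J)E,$$
and each of the last two terms has norm at most $\varepsilon$. $\square$

*Proof of Theorem 4.2.* We first prove the approximation guarantee and then verify the three widths.

*Approximation.* Condition on $G$, and assume the event of Lemma A.2. The matrix $M=(A-B^*)+(B^*-B_0)$ and both lists are then fixed. The projectors associated with $B^*$ leave residual at most $129\,\mathrm{OPT}$ on their respective sides. Apply Lemma A.5 to $M$ and to $M^\top$. Except with probability $0.02$,
$$N((I-\hat P_1)M)+N(M(I-\hat P_2))\lesssim\mathrm{OPT}.$$

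Put $\Xi=\Omega_3(\hat V^\top\Omega_3)^+\hat V^\top$ and $K=\hat P_1M(I-\hat P_2)$. Choose $O$ with $k$ orthonormal columns such that $K=KOO^\top$. Both $O$ and $\hat V$ are independent of $\Omega_3$. Except with probability $4e^{-k}$, Lemma A.1(3) applies to both, giving $\hat P_2\Xi=\hat P_2$ and $\|O^\top\Xi\|\le4$. Consequently,
$$A-\hat A=M-\hat P_1M\Xi=(I-\hat P_1)M+K(I-\Xi),$$
and
$$N(A-\hat A)\le N((I-\hat P_1)M)+5N(K)\lesssim\mathrm{OPT}.$$
By the triangle inequality, $N(A-\hat B)\le\mathrm{OPT}+2N(A-\hat A)$. The total failure probability is below $0.1$.

For the widths, take $t$ with $N(t)\le1$ and $t_1\le1/\phi(k)$.

*Case 3.* We have $b_j\le(k^2/s)^{1/(2R)}t_1\le2t_1$, so $N(b)\le2$. This also covers Case 1 when $p=\infty$.

*Case 1, with $p<\infty$.* Define $w_j\ge0$ by
$$w_j^{p/2}=\frac1k\sum_{a\le k^2/j}t_a^{p/2}.$$
Since $\sum_{a\le k^2/j}a^{-1/2}\le2k\,j^{-1/2}$, Schur's test shows that the symmetric matrix with entries $\mathbf 1[aj\le k^2]$ has spectral norm at most $2k$. Hence $\sum_jw_j^p\le4\sum_at_a^p\le4$.

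If $p\ge4R$, Hölder's inequality over at most $k^2$ terms gives
$$s\,b_j^{2R}\le(k^2)^{1-4R/p}\big(k\,w_j^{p/2}\big)^{4R/p}=k^{2-4R/p}\,w_j^{2R},$$
so $b_j\le w_j$. If $p<4R$, then $s\ge k$ gives $b_j^{2R}\le t_1^{2R-p/2}w_j^{p/2}$, so $b_j\le\max\{t_1,w_j\}$. In both cases, $\|b\|_p\le t_1k^{1/p}+\|w\|_p\le5$.

*Case 2.* Put $\Gamma=\Gamma_R(k^2)\ge k$ and $\ell=1+\log_2k$. Let $j\le k$ be a power of two. Partition the indices $a\le k^2/j$ into $[1,k]$ and the intervals $(k^2/i,\,2k^2/i]$, where $i$ ranges over the powers of two with $j<i\le k$.

The first interval contributes at most $k\,\phi(k)^{-2R}\le\Gamma\phi(j)^{-2R}$ to $\sum_at_a^{2R}$. By (2), $t_a\le1/\phi(a)$. The interval indexed by $i$ therefore contributes at most
$$\frac{k^2}{i}\,\phi(k^2/i)^{-2R}\le\Gamma\phi(i)^{-2R}\le\Gamma\phi(j)^{-2R}.$$
There are at most $\ell$ intervals, so $b_j\phi(j)\le(\ell\Gamma/s)^{1/(2R)}\le1/\ell$. The sequence $b$ is nonincreasing. Splitting it into $\ell$ dyadic blocks gives $N(b)\le1$. $\square$

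### A.5 Lower Bound Proof

*Proof of Theorem 4.3.* Enlarge the constant $D$ of Lemma A.1(4) so that $D\ge8192$. Fix positive integers $j,m$ with $m\ge Dj$ and $jm\le L/2$.

*The hard distribution.* Let $\mathcal U$ consist of the matrices in $\{\pm m^{-1/2}\}^{m\times j}$ whose $j$ singular values lie in $[1/2,2]$. Set
$$\theta=96\gamma\,\frac{\phi(m)}{\phi(j)},\qquad \mathcal F=\{\theta UV^\top:U,V\in\mathcal U\}.$$
Then $|\mathcal F|\le4^{jm}\le e^L$. Draw $U$ and $V$ independently and uniformly from $\mathcal U$. Let $A=\theta UV^\top+W$, where $W$ is an independent $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries.

Consider a $\gamma$-approximation algorithm with $R$ rounds and at most $q$ queries. By fixing its random seed, we may assume that it is deterministic and succeeds with probability at least $2/3$ on this distribution. Let $\mathcal T_i$ be the transcript after round $i$, and let $I_i=I(U,V;\mathcal T_i)$ be the mutual information. Thus $I_0=0$.

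*Step 1: information bounds overlap.* Let $\Pi$ be a fixed projector of rank at most $h$. For a uniform sign vector $\xi$ and an independent standard Gaussian vector $g$,
$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi g\|^2/4}\le2^{h/2}.$$
Conditioning a sign matrix on $\mathcal U$ at most doubles the expectation of a nonnegative function. Hence, for $h\ge1$,
$$\mathbb Ee^{m\|\Pi V\|_F^2/4}\le2\cdot2^{hj/2}\le e^{2hj}.$$
Apply the Donsker–Varadhan inequality $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^f$ to the joint and product laws of $(V,\mathcal T_i)$. For every projector $\Pi$ of rank at most $h$ that is determined by $\mathcal T_i$, this gives
$$m\,\mathbb E\|\Pi V\|_F^2\le4(I_i+2hj).\tag{11}$$
The bound is trivial for $h=0$, and it also holds with $U$ in place of $V$.

*Step 2: overlap bounds information.* Order the queries within each round. By Gram–Schmidt, we may assume that the right queries are orthonormal, and likewise the left queries.

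Consider a right query $x$, and let $S$ project onto the earlier left queries. The part $SAx$ of the answer is already known. The remaining part involves linear functionals of $W$ that are orthogonal to all functionals measured earlier. Conditionally on $U$, $V$ and the past, it is therefore Gaussian:
$$(I-S)Ax\sim\mathcal N\big(\theta(I-S)UV^\top x,\ (I-S)/m\big).$$
Its relative entropy with respect to the corresponding law for $A=W$ is at most $\frac12m\theta^2\|UV^\top x\|^2$. Left queries are symmetric.

Let $\Pi_i$ and $\Pi'_i$ project onto the right and left queries of rounds $1,\dots,i$. Mutual information is at most the average relative entropy to any fixed reference law. The chain rule therefore gives
$$I_i\le\tfrac12m\theta^2\,\mathbb E\big[\|UV^\top\Pi_i\|_F^2+\|\Pi'_iUV^\top\|_F^2\big].\tag{12}$$
Both projectors have rank at most $q$ and are determined by $\mathcal T_{i-1}$. Since $\|U\|,\|V\|\le2$, (11) and (12) imply $I_i\le16\theta^2(I_{i-1}+2qj)$. As $\theta\ge1$,
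$$I_R\le2qj\,(17\theta^2)^R.\tag{13}$$
Using $\|UV^\top\|\le4$ directly in (12) also gives
$$I_R\le8m\theta^2q.\tag{14}$$

*Step 3: success requires information.* By Lemma A.1, $\|W\|\le3$ except with probability $e^{-m/2}$. With probability at least $1/2$, this holds and the algorithm succeeds. On that event,
$$N(\hat B-\theta UV^\top)\le(\gamma+1)N(W)\le6\gamma\,\phi(m)=\theta\phi(j)/16.$$
By (2), $\|\hat B-\theta UV^\top\|_{(j)}\le\theta j/16$.

Let $\hat\Pi$ project onto the top $j$ right singular vectors of $\hat B$. Since $\|UV^\top\|_{(j)}\ge j/4$, two applications of the triangle inequality give
$$\theta\|UV^\top\hat\Pi\|_{(j)}\ge\|\hat B\|_{(j)}-\theta j/16\ge\theta j/8.$$
The left side is at most $2\theta\sqrt j\,\|\hat\Pi V\|_F$. Hence $\mathbb E\|\hat\Pi V\|_F^2\ge j/512$. Applying (11) with $h=j$,
$$I_R\ge\frac{mj}{2048}-2j^2\ge\frac{mj}{4096}.$$
This step did not use $\hat B\in\mathcal F$. Comparing with (13) and (14),
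$$q\gtrsim\max\Big\{\frac m{(17\theta^2)^R},\ \frac j{\theta^2}\Big\}.\tag{15}$$

*Step 4: choice of dimensions.* Let $(j_0,m_0)$ be feasible in (1), with $m_0\ge\lfloor\sqrt L\rfloor$. Choose $L_0$ so that this forces $m_0\ge8D$. Set $m=\lfloor m_0/2\rfloor$ and $j=\lceil j_0/(8D)\rceil$. Then $m\ge m_0/4\ge Dj$ and $jm\le L/2$. Subadditivity of $\phi$ gives
$$\frac{\phi(m)}{\phi(j)}\le8D\,\frac{\phi(m_0)}{\phi(j_0)}.$$
A maximizer in (1) has $m_0\ge\Gamma_R(L)\ge\lfloor\sqrt L\rfloor$. For this choice, the first term of (15) gives $q\ge\Gamma_R(L)/(C\gamma)^{2R}$. For $j_0=m_0=\lfloor\sqrt L\rfloor$, the second term gives $q\gtrsim\sqrt L/\gamma^2$. $\square$

### A.6 Proof of the Trade-off

*Proof of Theorem 4.4.* Algorithm 1 uses $O(Rs)$ queries, and $k<128\sqrt L$.

For Schatten norms, the upper bound follows from Case 1 of Theorem 4.2. The choices $(j,m)=(1,\lfloor L\rfloor)$ and $j=m=\lfloor\sqrt L\rfloor$ in (1) show that
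$$\Gamma_R(L)\ge\tfrac12L^{\max\{1/2,\,1-2R/p\}}.$$
Theorem 4.3 then gives the lower bound.

For general norms, the claims follow from Theorem 4.3 and Cases 2 and 3 of Theorem 4.2, once we compare $\Gamma_R(k^2)$ with $\Gamma_R(L)$. Put $d=2^{15}$, so that $2k^2/d\le L$. Given $j\le m$ with $jm\le k^2$, let $j'=\lceil j/d\rceil$ and $m'=\lceil m/d\rceil$. If $m\le d$, then $j'=m'=1$. Otherwise $j'm'\le2jm/d\le L$. In both cases, $(j',m')$ is feasible for $\Gamma_R(L)$.

Since $m\le dm'$, $\phi(j)\le d\,\phi(j')$ and $\phi(m')\le\phi(m)$, we conclude that $\Gamma_R(k^2)\le d^{\,2R+1}\,\Gamma_R(L)$. $\square$
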